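\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The cardinality--rank conjecture for DPPs:\\ counterexamples, sharp bounds and the Hermitian case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rank of maximum likelihood kernels of determinantal point processes (DPPs). Grigorescu, Juba, Wimmer and Xie conjectured that training sets of size at most $k$ lead to optimal kernels of rank at most $k$. We show that this holds only for $k=1$. For every $k\ge2$, the worst-case loss in log-likelihood per sample from restricting the rank to $r\ge k$ is $\Theta(k^2/r)$, so no function of $k$ bounds the rank. When all training sets have size exactly $k$, the answer depends on the field. Among complex Hermitian kernels, every local maximizer is a projection of rank $k$. Among real symmetric kernels, the conjecture still fails for every $k\ge5$. For real kernels we determine the worst-case loss at rank $k$ to within $4/3$ for every $k$: it is $\frac12\log k+O(1)$ for equal sizes and $k/e+O(\log k)$ in general. The upper bounds follow from a non-asymptotic inequality for the log-determinant of a real Gaussian sketch.
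\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

Determinantal point processes (DPPs~\cite{KT12}) are a standard model for diverse random subsets, and their kernels are usually fitted by maximum likelihood. On a large ground set one fits a kernel of low rank~\cite{GPK17}. A kernel of rank $r$ never produces more than $r$ items, so $r$ must be at least the size $k$ of the largest training set.

The derivatives and critical points of the DPP likelihood are analyzed in~\cite{BMRU17,FSZ23}, and the likelihood over projections of rank two in~\cite{Fri24}. Grigorescu, Juba, Wimmer and Xie~\cite{GJWX22} proved that maximizing the likelihood is NP-hard. A main step of their proof replaces a nearly optimal kernel, for their particular training sets of size three, by a kernel of rank three. They conjectured that rank $k$ is always enough: if every training set has at most $k$ elements, then maximum likelihood kernels have rank at most $k$. This is the \emph{cardinality--rank conjecture}~\cite[Conjecture~1]{GJWX22}.

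Random projections are a known way of lowering the rank. They nearly preserve volumes~\cite{MZ08}, and hence the law of a DPP conditioned on its size~\cite{GKT12}, when the target dimension is well above $k$. These results do not cover dimension $k$, and they do not account for the probability of the observed size. That probability matters here, because a projection kernel puts all its mass on one size, whereas a kernel of higher rank must spread it. The question is whether a better fit within the observed sizes can make up for the mass lost.

Our results are as follows.
\begin{enumerate}
\item \emph{Structure of maximizers.}
For training sets of equal size, the conjecture is true over complex Hermitian kernels, even for local maximizers. Every real maximizer has effective rank $(\tr K)^2/\tr K^2$ at most $2k$ (Theorem~\ref{thm:structure}).

\item \emph{Rank reduction.}
A single Gaussian sketch lowers the rank of a real kernel to any $r\ge k$, with an explicit expected loss that depends only on $r$ and the sizes of the training sets (Theorem~\ref{thm:round}).

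\item \emph{Failure of the conjecture, with sharp bounds.}
For real kernels, the setting of~\cite{GJWX22}, the conjecture fails for every $k\ge2$. With equal sizes it fails for every $k\ge5$. In both cases the loss bound for the sketch is optimal at rank $k$ up to an additive $4/3$ (Theorems~\ref{thm:equal} and~\ref{thm:mixed}).
\end{enumerate}
We do not decide the real equal-size variant for $k\in\{2,3,4\}$.

% =====================================================================
\section{The likelihood of a DPP}
% =====================================================================

A \emph{kernel} on $[N]:=\{1,\dots,N\}$ is a matrix with $0\preceq K\preceq I$. Kernels are real symmetric unless we call them Hermitian. The DPP with kernel $K$ is the random set $\mathbf X$ with $\Pr(S\subseteq\mathbf X)=\det K_S$ for all $S$. Its point probabilities are~\cite{KT12}
\begin{equation}
P_K(S)=|\det(K-I+D_S)|,
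\label{eq:point}
\end{equation}
where $D_S$ is the diagonal indicator matrix of $S$. If $K\prec I$ and $L:=K(I-K)^{-1}$, then $P_K(S)=\det L_S/\det(I+L)$, and every $L\succeq0$ arises in this way.

Let $K=U\diag(q)U^\top$ be a spectral decomposition. Then
\begin{equation}
P_K(S)=\sum_{|B|=|S|}\det(U_{S,B})^2\prod_{i\in B}q_i\prod_{i\notin B}(1-q_i);
\label{eq:mixture}
\end{equation}
see~\cite{HKPV06}, and~\cite[Proposition~1]{HY26} for the version conditioned on the size. In particular, $|\mathbf X|$ is distributed as a sum of independent Bernoulli variables with means $q_i$. If $\rank K\le k$, we may take $U$ to be $N\times k$ with orthonormal columns, and then
\begin{equation}
P_K(\emptyset)=\prod_{i=1}^k(1-q_i),\qquad
P_K(S)=\det(U_S)^2\prod_{i=1}^kq_i\quad(|S|=k).
\label{eq:rankk}
\end{equation}
For a rectangular matrix such as $U$, the subscript $S$ selects rows.

Let $\mu$ be the empirical distribution of the training sets. With natural logarithms, put
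\[
\ell(K):=\E_{S\sim\mu}\log P_K(S),\qquad
\Delta_\mu(r):=\max_K\ell(K)-\max_{\rank K\le r}\ell(K).
\]
Both maxima exist by compactness. Thus $\Delta_\mu(r)>0$ exactly when every maximum likelihood kernel has rank above $r$. Let $\Delta^{\le}(k,r)$ be the supremum of $\Delta_\mu(r)$ over all $N$ and all $\mu$ supported on sets of size at most $k$. Define $\Delta^{=}(k,r)$ in the same way with sets of size exactly $k$.

We first differentiate the likelihood. Formulas in terms of $L$ appear in~\cite{BMRU17}. The following form remains valid when $K$ has eigenvalues $0$ or $1$.

\begin{proposition}[Derivatives of the log-likelihood]
\label{prop:score}
Let $K$ be a Hermitian kernel with $P_K(S)>0$, and put
\[
R:=(K-K^2)^{1/2},\qquad Y_S:=R\,(K-I+D_S)^{-1}R .
\]
For Hermitian $H$ and small $|t|$, the matrix $K+tRHR$ is a Hermitian kernel, and
\begin{equation}
\log P_{K+tRHR}(S)=\log P_K(S)+t\tr(Y_SH)-\frac{t^2}{2}\tr(Y_SHY_SH)+O(t^3).
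\label{eq:expand}
\end{equation}
Moreover,
\begin{equation}
\tr Y_S=|S|-\tr K,\qquad Y_S^2=R^2+Y_S-KY_S-Y_SK .
\label{eq:identities}
\end{equation}
\end{proposition}

\begin{proof}
Since $R^2\preceq K$ and $R^2\preceq I-K$, the perturbed matrix is a kernel when $|t|\,\|H\|\le1$. By~\eqref{eq:point}, the perturbation multiplies the probability of $S$ by $|\det(I+tY_SH)|$. This gives~\eqref{eq:expand}.

Write $D=D_S$, $A=K-I+D$ and $W=A^{-1}$. Then
\[
R^2=(A+I-D)(D-A)=AD+DA-A-A^2 .
\]
Hence $\tr Y_S=\tr(WR^2)=2|S|-N-\tr A=|S|-\tr K$. Substituting $D=A+I-K$, we also get
\[
WR^2W=DW+WD-W-I=I+W-KW-WK .
\]
Multiplying on both sides by $R$, which commutes with $K$, gives the second identity.
\end{proof}

\subsection{The smallest cases}

The conjecture holds for $k=1$. Indeed, the kernel $vv^\top$ with $v_i=\mu(\{i\})^{1/2}$ reproduces $\mu$. Every maximizer therefore has $P_K=\mu$, so $|\mathbf X|\le1$ almost surely and $\rank K\le1$.

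For $k=2$ and $N=3$, consider the six training sets
\[
\emptyset,\quad\emptyset,\quad\emptyset,\quad\{1,2\},\quad\{1,3\},\quad\{2,3\}.
\]
By~\eqref{eq:rankk} and the AM--GM inequality, a kernel of rank at most two gives them likelihood at most
\[
\bigl(\tfrac13q_1q_2(1-q_1)(1-q_2)\bigr)^3\le48^{-3}.
\]
The kernel $I/3$ gives $(16/729)^3>48^{-3}$, so the conjecture fails. This example relies on the spread of the observed sizes. It says nothing about equal sizes, or about how large the loss can be.

% =====================================================================
\section{Structure of maximizers}
% =====================================================================

When all training sets have the same size, the matrices $Y_S$ are traceless at a critical point. Over the complex numbers, the Hessian then has trace zero.

\begin{theorem}[Maximizers for equal sizes]
\label{thm:structure}
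Suppose that every training set has size $k\ge1$.
\begin{enumerate}
\item \emph{(Hermitian kernels.)} Every local maximizer of $\ell$ over Hermitian kernels with $\ell>-\infty$ is an orthogonal projection of rank $k$.
\item \emph{(Real kernels.)} Every maximizer of $\ell$ over real kernels satisfies $\tr K=k$ and $\tr K^2\ge k/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ range over Hermitian matrices in the first part and over real symmetric matrices in the second. By~\eqref{eq:expand}, optimality implies
\[
\E_\mu Y_S=0,\qquad Q(H):=\E_\mu\tr(Y_SHY_SH)\ge0\quad\text{for all }H.
\]
It follows from~\eqref{eq:identities} that
\begin{equation}
\tr K=k,\qquad \tr Y_S=0,\qquad \E_\mu\tr Y_S^2=\tr R^2=:v .
\label{eq:critical}
\end{equation}

For the first part, let $(H_a)$ be an orthonormal basis of the real vector space of Hermitian matrices. Then $\sum_aH_aYH_a=(\tr Y)I$ for every $Y$, so
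\[
\sum_aQ(H_a)=\E_\mu(\tr Y_S)^2=0 .
\]
A positive semidefinite quadratic form with trace zero vanishes. Thus $v=Q(I)=0$, which means $K=K^2$. The rank is $\tr K=k$.

For the second part, we also reweight the items. For $d\in\R^N$ write $d(S)=\sum_{i\in S}d_i$. Multiplying the probabilities of a DPP by $e^{d(S)}$ and normalizing gives another DPP: when $K\prec I$, multiply $L$ on both sides by $\diag(e^{d_i/2})$, and in general take limits.

Put $M=RHR$ and apply the weights $e^{td(S)}$ to the DPP with kernel $K+tM$. The resulting log-likelihood is
\[
\varphi(t)=\ell(K+tM)+t\,\E_\mu d(S)-\log\E_{K+tM}\,e^{td(\mathbf X)} .
\]
It is maximal at $t=0$, so
\[
0\ge\varphi''(0)=-Q(H)-2\sum_id_iM_{ii}-\Var_Kd(\mathbf X).
\]
By the Schur product theorem,
\[
\Var_Kd(\mathbf X)=\sum_iK_{ii}d_i^2-\sum_{i,j}K_{ij}^2d_id_j\le\sum_iK_{ii}d_i^2 .
\]
Indices with $K_{ii}=0$ have zero rows in $K$ and $R$, and we omit them. The choice $d_i=-M_{ii}/K_{ii}$ gives
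\[
Q(H)\ge\sum_iM_{ii}^2/K_{ii}.
\]
Now let $H$ have independent centered Gaussian entries on and above the diagonal, with variance $2$ on it and $1$ above it. For symmetric $Y$ we have $\E[HYH]=Y+(\tr Y)I$, so $\E\,Q(H)=v$ by~\eqref{eq:critical}. Also $\E M_{ii}^2=2((R^2)_{ii})^2$. The Cauchy--Schwarz inequality yields
\[
v\ge2\sum_i\frac{((R^2)_{ii})^2}{K_{ii}}\ge\frac{2v^2}{k}.
\]
Therefore $k-\tr K^2=v\le k/2$.
\end{proof}

% =====================================================================
\section{Rank reduction}
% =====================================================================

From here on all matrices are real. We will replace $L$ by a multiple of $L^{1/2}GG^\top L^{1/2}$, where $G$ is Gaussian. The effect on each principal minor is known exactly, and the difficulty lies in the normalizing constant.

The next proposition bounds that constant. Its right-hand side, optimized over a common rescaling of $L$ and $t$, is the large-dimensional approximation familiar from random matrix theory~\cite{TV04}. We show that for real Gaussian matrices it is an upper bound in every dimension.

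\begin{proposition}[Log-determinant of a real Gaussian sketch]
\label{prop:logdet}
Let $G\in\R^{N\times r}$ have independent standard Gaussian entries. For all $L\succeq0$ and $t\ge0$,
\begin{equation}
\E\log\det(G^\top LG+tI_r)\le\log\det(I+L)+t+r\log r-r .
\label{eq:logdet}
\end{equation}
\end{proposition}

\begin{proof}
\emph{One variable.}
Let $g$ be a standard Gaussian variable, let $c>0$, and put
\[
w:=\E\frac1{1+cg^2}=\int_0^\infty e^{-y}(1+2cy)^{-1/2}\,dy .
\]
Integration by parts gives $\int_0^\infty e^{-y}(1+2cy)^{1/2}\,dy=1+cw$. By Cauchy--Schwarz, $1\le w(1+cw)$, that is,
\begin{equation}
\frac{1-w}{w}\le cw .
\label{eq:birnbaum}
\end{equation}
This is a form of Birnbaum's inequality for the Mills ratio~\cite{Bir42}.

\emph{One row.}
Let $g\in\R^r$ be standard Gaussian, let $A\succ0$ and $\lambda>0$ be fixed, and put $B=A+\lambda gg^\top$. We claim that
\begin{equation}
\E\,g^\top B^{-1}g\le\frac{\E\tr B^{-1}}{1+\lambda\,\E\tr B^{-1}} .
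\label{eq:onerow}
\end{equation}
By rotation invariance, assume $\lambda A^{-1}=\diag(c_1,\dots,c_r)$. Define
\[
Z=1+\sum_{j=1}^rc_jg_j^2,\qquad \pi_0=\E\frac1Z,\qquad \pi_j=\E\frac{c_jg_j^2}{Z},
\]
so that $\pi_0+\pi_1+\dots+\pi_r=1$. The Sherman--Morrison formula gives
\[
\lambda\,\E\,g^\top B^{-1}g=1-\pi_0,\qquad
\lambda\,\E\tr B^{-1}=\sum_{j=1}^rc_j(1-\pi_j).
\]
Let $Z_j=Z-c_jg_j^2$ and $x_j=\E[c_jg_j^2/Z\mid Z_j]$. With $c=c_j/Z_j$, inequality~\eqref{eq:birnbaum} reads
\[
\frac{x_j}{1-x_j}\le c_j\,\E[1/Z\mid Z_j].
\]
The function $x/(1-x)$ is convex, so taking expectations gives $\pi_j\le\pi_0c_j(1-\pi_j)$. Summing over $j$, we obtain $1-\pi_0\le\pi_0\lambda\,\E\tr B^{-1}$, which is~\eqref{eq:onerow}.

\emph{All rows.}
Assume $L=\diag(\lambda_1,\dots,\lambda_N)$, again by rotation invariance, and let $G_i^\top$ be the rows of $G$. For $s\ge0$ and $t>0$ put
\[
B=sG^\top LG+tI_r,\qquad f(s,t)=\E\log\det B,\qquad \tau=\partial_tf=\E\tr B^{-1}.
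\]
We may differentiate under the expectation because $B\succeq tI_r$. For $s>0$, apply~\eqref{eq:onerow} to each row with $\lambda_i>0$, conditionally on the other rows. Since $x/(1+s\lambda_ix)$ is concave in $x$, this gives
\begin{equation}
\partial_sf=\sum_i\lambda_i\,\E\,G_i^\top B^{-1}G_i\le\sum_i\frac{\lambda_i\tau}{1+s\lambda_i\tau}.
\label{eq:pde}
\end{equation}
Fix $\varepsilon>0$ and consider
\[
F(s,t)=f(s,t)-t-\sum_i\log(1+s\lambda_i)-\varepsilon s
\quad\text{on }[0,1]\times[\varepsilon,\infty).
\]
Jensen's inequality gives $f\le r\log(t+\tr L)$, so $F$ attains its maximum. At a maximizer $\partial_tF\le0$, that is, $\tau\le1$. If the maximizer had $s>0$, then~\eqref{eq:pde} would give $\partial_sF\le-\varepsilon$, and decreasing $s$ would increase $F$. Hence $s=0$ there, and for all $t\ge\varepsilon$,
\[
F(1,t)\le\max_{u>0}\,(r\log u-u)=r\log r-r .
\]
Letting $\varepsilon\to0$ proves~\eqref{eq:logdet} for $t>0$. The case $t=0$ follows because the left-hand side is increasing in $t$.
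\end{proof}

Let $\psi$ be the digamma function, and put
\[
b_j:=\E\log\chi^2_j=\log2+\psi(j/2).
\]
This sequence is increasing. The standard bounds $\frac1{2x}\le\log x-\psi(x)\le\frac1{2x}+\frac1{12x^2}$ give
\begin{equation}
\frac1j\le\log j-b_j\le\frac1j+\frac1{3j^2}\le\frac4{3j}.
\label{eq:digamma}
\end{equation}

\begin{theorem}[Loss under rank reduction]
\label{thm:round}
Suppose that every training set has size at most $r$, and let $m=\E_\mu|S|$. Then
\begin{equation}
\Delta_\mu(r)\le\int_{r-m}^r\log x\,dx-\E_\mu\sum_{j=r-|S|+1}^rb_j .
\label{eq:round}
\end{equation}
More precisely, let $K\prec I$ have $\ell(K)>-\infty$, and put $V=L^{1/2}G$ with $G$ as in Proposition~\ref{prop:logdet}. Then
\[
K':=V\bigl(V^\top V+(r-m)I_r\bigr)^{-1}V^\top
\]
is a kernel of rank at most $r$, and $\ell(K)-\E\,\ell(K')$ is at most the right-hand side of~\eqref{eq:round}.
\end{theorem}

\begin{proof}
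Put $t=r-m$. If $t>0$, then $K'$ corresponds to $L'=VV^\top/t$, and for every training set $S$,
\[
P_{K'}(S)=\frac{t^{\,r-|S|}\det(V_SV_S^\top)}{\det(V^\top V+tI_r)} .
\]
If $t=0$, all training sets have size $r$, and so $\rank L\ge r$. Then $K'$ is almost surely a projection of rank $r$, and the same formula holds with $0^0=1$.

The columns of $V_S$ are independent Gaussian vectors with covariance $L_S$. By the Bartlett decomposition, $\det(V_SV_S^\top)/\det L_S$ is distributed as a product of $\chi^2_j$ variables with $j=r-|S|+1,\dots,r$. Proposition~\ref{prop:logdet} now gives
\[
\E\,\ell(K')\ge\ell(K)+\E_\mu\sum_{j=r-|S|+1}^rb_j+(t\log t-t)-(r\log r-r).
\]
This is the second claim. To deduce~\eqref{eq:round}, apply it to $(1-\varepsilon)K$ for a maximizer $K$, and let $\varepsilon\to0$.
\end{proof}

% =====================================================================
\section{Failure of the conjecture}
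% =====================================================================

Our lower bounds use one family of training data. For rational $p\in(0,1]$, let $\mu_{N,k,p}$ put mass $1-p$ on $\emptyset$ and spread mass $p$ uniformly over all $k$-subsets of $[N]$. With $m=pk$, the diagonal kernel $(m/N)I$ shows that
\begin{equation}
\max_K\ell(K)\ge m\log\frac mN+(N-m)\log\Bigl(1-\frac mN\Bigr)\ge m\log\frac mN-m .
\label{eq:diagonal}
\end{equation}
We have to compare this value with every kernel of rank $k$. The next proposition does so by combining the factorization of a determinant into partial correlations (see~\cite{KC06}) with Sidelnikov's inequality~\cite{Sid74}. Below, $o(1)$ refers to $N\to\infty$ with $k$ fixed.

\begin{proposition}[Average logarithm of the maximal minors]
\label{prop:minors}
Let $S$ be a uniformly random $k$-subset of $[N]$. Uniformly over all $U\in\R^{N\times k}$ with orthonormal columns,
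\[
\E\log\det(U_S)^2\le k\log\frac kN+\sum_{j=1}^k(b_j-b_k)+o(1).
\]
\end{proposition}

\begin{proof}
We start with a bound for pairs. Let $x_1,\dots,x_n$ be unit vectors in $\R^d$, where $d\ge2$, and let $z$ be uniform on the unit sphere. For $l\ge1$ put
\[
T=\frac1n\sum_{i=1}^nx_i^{\otimes2l},\qquad T_0=\E\,z^{\otimes2l},\qquad \kappa_l=\E\,z_1^{2l}.
\]
Rotation invariance gives $\langle T,T_0\rangle=\|T_0\|^2=\kappa_l$. Hence $\|T\|^2\ge\kappa_l$, which is Sidelnikov's inequality. If $\rho=\langle x_i,x_j\rangle$ for a uniform pair of distinct indices, it follows that $\E\rho^{2l}\ge\kappa_l-1/n$. For every $J$ we then have
\[
\E\log(1-\rho^2)\le-\sum_{l=1}^J\frac{\kappa_l-1/n}{l}.
\]
Writing $z$ as a normalized Gaussian vector shows that
\[
-\sum_{l\ge1}\frac{\kappa_l}{l}=\E\log(1-z_1^2)=b_{d-1}-b_d .
\]
Letting $n\to\infty$ and then $J\to\infty$, we obtain, uniformly in the vectors,
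\begin{equation}
\E\log(1-\rho^2)\le b_{d-1}-b_d+o(1).
\label{eq:pair}
\end{equation}

We may assume that all maximal minors of $U$ are nonzero, since otherwise the expectation is $-\infty$. Let $u_1,\dots,u_k$ be rows of $U$ drawn uniformly without replacement. For $i<j$, project $u_i$ and $u_j$ onto the orthogonal complement of $u_1,\dots,u_{i-1}$, and let $\rho_{ij}$ be the cosine of the angle between the projections. Step $i$ of Gram--Schmidt multiplies the squared length of the residual of $u_j$ by $1-\rho_{ij}^2$. Therefore
\[
\log\det(U_S)^2=\sum_{j=1}^k\log\|u_j\|^2+\sum_{i<j}\log(1-\rho_{ij}^2).
\]
By Jensen's inequality, $\E\log\|u_j\|^2\le\log(k/N)$. Given the first $i-1$ draws, draws $i$ and $j$ form a uniform pair of distinct remaining rows. So~\eqref{eq:pair} applies with $d=k-i+1$, for each of the $d-1$ values of $j$. The proof is completed by the identity
\[
\sum_{d=2}^k(d-1)(b_{d-1}-b_d)=\sum_{j=1}^k(b_j-b_k).\qedhere
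\]
\end{proof}

The worst-case losses are expressed through
\[
\gamma_k:=k\log k-k-\sum_{j=1}^kb_j=\tfrac12\log k+O(1),
\]
where the estimate follows from~\eqref{eq:digamma} and Stirling's formula. By~\eqref{eq:rankk} and Proposition~\ref{prop:minors}, every kernel of rank at most $k$ satisfies, for the data $\mu_{N,k,p}$,
\[
\ell(K)\le kp\log p+k(1-p)\log(1-p)+p\Bigl(k\log\frac kN+\sum_{j=1}^k(b_j-b_k)\Bigr)+o(1).
\]
Here we used that $p\log q+(1-p)\log(1-q)$ is largest at $q=p$. Subtract this from~\eqref{eq:diagonal} and use $k(\log k-b_k)\le4/3$. We get
\begin{equation}
\Delta_{\mu_{N,k,p}}(k)\ge\Phi_k(p)-\tfrac43-o(1),
\qquad
\Phi_k(p):=p\gamma_k-k(1-p)\log(1-p).
\label{eq:lower}
\end{equation}

\begin{theorem}[Training sets of equal size]
\label{thm:equal}
For every $k\ge1$,
\[
\gamma_k-\tfrac43\le\Delta^{=}(k,k)\le\gamma_k .
\]
For every $k\ge5$ there are training sets, all of size $k$, for which every maximum likelihood kernel has rank greater than $k$.
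\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:round} with $r=m=k$. The lower bound is~\eqref{eq:lower} with $p=1$.

For the last claim, first take the data $\mu_{N,5,1}$. By~\eqref{eq:rankk} and Proposition~\ref{prop:minors},
\begin{equation}
\max_{\rank K\le5}\ell(K)\le5\log\frac5N+\sum_{j=1}^4(b_j-b_5)+o(1).
\label{eq:five}
\end{equation}
To beat this value, draw $x_1,\dots,x_N$ independently and uniformly from the unit sphere of $\R^8$, and put $L_{ij}=\frac{40}{3N}\langle x_i,x_j\rangle$. Jensen's inequality gives
\[
\E\log\det(I+L)=\E\log\det\Bigl(I_8+\frac{40}{3N}\sum_ix_ix_i^\top\Bigr)\le8\log\frac83 .
\]
Write the $x_i$ as normalized Gaussian vectors. For $|S|=5$, the Bartlett decomposition gives
\[
\E\log\det L_S=5\log\frac{40}{3N}+\sum_{j=4}^7(b_j-b_8).
\]
Hence some realization has
\begin{equation}
\ell(K)\ge5\log\frac5N-3\log\frac83+\sum_{j=4}^7(b_j-b_8).
\label{eq:eight}
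\end{equation}
By Appendix~\ref{app:constants}, the constant in~\eqref{eq:eight} exceeds the one in~\eqref{eq:five} by more than $0.07$. This proves the claim for $k=5$ and large $N$.

For $k>5$, add the same set $T$ of $k-5$ new items to every training set. The kernel $K\oplus I_{k-5}$ still satisfies~\eqref{eq:eight}. By~\eqref{eq:rankk}, a kernel of rank at most $k$ gives $S\cup T$ probability at most $\det(U_{S\cup T})^2$. This vanishes unless $U_T$ has full row rank. In that case, let the columns of $O\in\R^{k\times5}$ be an orthonormal basis of $\ker U_T$. Then $UO$ has orthonormal columns, its rows in $T$ vanish, and
\[
\det(U_{S\cup T})^2=\det(U_TU_T^\top)\det((UO)_S)^2\le\det((UO)_S)^2 .
\]
By Proposition~\ref{prop:minors}, the right-hand side of~\eqref{eq:five} therefore bounds all kernels of rank at most $k$.
\end{proof}

Unequal sizes make the loss at rank $k$ much larger, and some loss remains at every finite rank.

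\begin{theorem}[Training sets of bounded size]
\label{thm:mixed}
For every $k\ge1$,
\[
\Gamma_k-\tfrac43\le\Delta^{\le}(k,k)\le\Gamma_k,
\qquad
\Gamma_k:=ke^{-1-\gamma_k/k}+\gamma_k=\frac ke+O(\log k).
\]
There is an absolute constant $C$ such that, for all $r\ge k\ge2$,
\begin{equation}
\frac{(k-1)^2}{8r}\le\Delta^{\le}(k,r)\le\frac{Ck^2}{r}.
\label{eq:tradeoff}
\end{equation}
In particular, for each $k\ge2$ and each $r$, there are training sets of size at most $k$ for which every maximum likelihood kernel has rank greater than $r$.
\end{theorem}

\begin{proof}
\emph{Rank $k$.}
The sequence $h(s)=\sum_{j=k-s+1}^kb_j$ is concave on $\{0,\dots,k\}$, and $h(0)=0$. With $p=m/k$, it follows that $\E_\mu h(|S|)\ge p\,h(k)$. Theorem~\ref{thm:round} then gives $\Delta_\mu(k)\le\Phi_k(p)$. Theorem~\ref{thm:equal} shows that $\gamma_k\ge0$. So $\Phi_k$ is maximal on $[0,1]$ at $1-p=e^{-1-\gamma_k/k}$, where it equals $\Gamma_k$. The lower bound follows from~\eqref{eq:lower} by approximating this $p$ with rationals.

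\emph{Upper bound in~\eqref{eq:tradeoff}.}
For $r<2k$, use $\Delta^{\le}(k,r)\le\Gamma_k=O(k)$. For $r\ge2k$, bound the integral in~\eqref{eq:round} by $m\log r$. Then~\eqref{eq:digamma} gives
\[
\Delta_\mu(r)\le\sum_{j=r-k+1}^r(\log r-b_j)\le\sum_{j=r-k+1}^r\frac{r-j+4/3}{j}=O(k^2/r).
\]

\emph{Lower bound in~\eqref{eq:tradeoff}.}
Take the data $\mu_{N,k,p}$ with $p=(k-1)/(2k)$, so that $m=(k-1)/2$. Let $K$ have rank at most $r$ and $\ell(K)>-\infty$. Then $P_K(\emptyset)>0$, so $L$ is defined. List its nonzero eigenvalues, padded with zeros, as $\lambda\in[0,\infty)^r$. The principal minors of $L$ of order $k$ sum to the elementary symmetric polynomial $e_k(\lambda)$. By Jensen's inequality,
\[
\ell(K)\le\Psi(\lambda)-p\log\binom Nk,
\qquad
\Psi(\lambda):=p\log e_k(\lambda)-\sum_{i=1}^r\log(1+\lambda_i).
\]

We maximize $\Psi$ by an argument of Hoeffding~\cite{Hoe56}. The maximum is attained, because $\Psi\le-(1-p)\sum_i\log(1+\lambda_i)$. Choose a maximizer with the fewest positive coordinates, and suppose that two of them, say $\lambda_1$ and $\lambda_2$, differ. Vary these two while fixing $(1+\lambda_1)(1+\lambda_2)$. The point $(\lambda_1+\lambda_2,\lambda_1\lambda_2)$ then moves along a segment whose endpoints correspond to $\lambda_1=\lambda_2$ and to $\lambda_1\lambda_2=0$. On this segment $e_k$ is affine and has an interior maximum, so it is constant. Moving to the second endpoint gives a maximizer with fewer positive coordinates, a contradiction.

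The maximizer thus has $n$ equal positive coordinates, for some $k\le n\le r$. Their best common value is $m/(n-m)$, which gives
\[
\ell(K)\le m\log\frac mN+p\sum_{j=1}^{k-1}\log\Bigl(1-\frac jn\Bigr)+(n-m)\log\Bigl(1-\frac mn\Bigr)+o(1).
\]
Subtracting this from~\eqref{eq:diagonal} and expanding the logarithms, we obtain
\[
\Delta_{\mu_{N,k,p}}(r)\ge\sum_{l\ge1}\frac1{l\,n^l}\Bigl(p\sum_{j=1}^{k-1}j^l-\frac{m^{l+1}}{l+1}\Bigr)-o(1).
\]
Every term is nonnegative, since $\sum_{j=1}^{k-1}j^l\ge(2m)^{l+1}/(l+1)$ and $p\ge1/4$. The term $l=1$ equals $(k-1)^2/(8n)$, which is at least $(k-1)^2/(8r)$.
\end{proof}

\begin{remark}
For equal sizes, Theorem~\ref{thm:round} and~\eqref{eq:digamma} give
\[
\Delta^{=}(k,r)\le\sum_{j=r-k+1}^r(\log j-b_j)\le\frac{4k}{3(r-k+1)} .
\]
So rank $O(k/\varepsilon)$ suffices for a loss of $\varepsilon\le1$ per sample. For sizes at most $k$, where $k\ge2$, and small $\varepsilon$, rank $\Theta(k^2/\varepsilon)$ is sufficient and in the worst case necessary, by~\eqref{eq:tradeoff}. Neither bound depends on $N$.
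\end{remark}

% =====================================================================
\section{Conclusion}
% =====================================================================

The cardinality--rank conjecture fails for every $k\ge2$, and we have found two separate causes. One is the spread of the observed sizes. It costs about $k/e$ per sample at rank $k$ and can force arbitrarily large rank. The other is the restriction to real entries. For training sets of one size it costs $\frac12\log k+O(1)$ in the worst case, whereas over the complex numbers every maximizer is a projection of rank $k$. For real kernels, a Gaussian sketch attains both worst-case losses at rank $k$ up to an additive constant.

Two questions remain for real kernels and equal sizes. The first is whether rank $k$ is always optimal for $k\in\{2,3,4\}$. The second is whether the rank of a maximizer, like its effective rank, is bounded by a function of $k$.

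% =====================================================================
\appendix
% =====================================================================

\section{The constants for $k=5$}
\label{app:constants}

The relations $b_1-b_2=-2\log2$ and $b_{j+2}=b_j+2/j$ give
\[
b_3-b_1=2,\qquad b_5-b_1=\tfrac83,\qquad b_7-b_1=\tfrac{46}{15},
\]
\[
b_4-b_2=1,\qquad b_6-b_2=\tfrac32,\qquad b_8-b_2=\tfrac{11}6 .
\]
The constant in~\eqref{eq:five} is therefore
\[
\sum_{j=1}^4(b_j-b_5)=4\log2-\frac{23}3\approx-4.894,
\]
and the constant in~\eqref{eq:eight} is
\[
-3\log\frac83+\sum_{j=4}^7(b_j-b_8)=\frac9{10}-13\log2+3\log3\approx-4.815 .
\]
Their difference is $\frac{257}{30}-17\log2+3\log3$. It exceeds $0.07$, since $\log2<0.6932$ and $\log3>1.0986$.

\end{document}
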